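# Short proofs of higher-order conditions for strict local Pareto minima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short, self-contained proofs of the Rahmo–Studniarski conditions for strict local Pareto minimizers of order $m$, for finitely many objectives ordered componentwise. The necessary conditions, in any normed space, follow from the pigeonhole principle. The sufficient conditions, in finite dimensions, all follow from one covering of the unit sphere. Together they characterize these minimizers when the space is finite-dimensional and the $m$-th order directional derivative exists.

## 1. Introduction

In [1] Rahmo and Studniarski carried the lower and upper directional derivatives of [2] over to vector functions and applied them to the strict local Pareto minimizers of Jiménez [3]. They obtained necessary conditions [1, Theorem 11], two sufficient conditions [1, Theorems 14 and 15], and a characterization [1, Theorem 17]. Earlier results of this type are due to Jiménez [4] and Luu [5], and an extension to polyhedral ordering cones is given in [6]. The proofs in [1] have three separate parts: a perturbation argument for necessity, a sequential argument with slack vectors for sufficiency, and an appeal to [4, Theorem 3.1] for super-strict minimality.

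In this paper we derive all four theorems from the definitions by two direct arguments. For necessity, one component of the objective must be the largest infinitely often along any feasible sequence. For sufficiency, we attach to each direction a component that grows in that direction, and take a finite subcover of the unit sphere. No perturbations, slack vectors or external optimality theorems are needed. The same covering also yields super-strict minimality in [1, Theorems 15 and 17].

The ingredients are known, and our contribution is the shorter route through them. The description of strict minimality by the largest component goes back to [3] and is explicit in [8, Proposition 4]. Reductions to a scalar problem appear in [7] and [8, Section 6]. Ivanov [9, Theorem 3.3] covers the sphere in the same way for a scalar function. The shortest alternative we can assemble from the literature is to scalarize and then apply [2, Theorem 2.1], for which see also [9, Theorem 5.1]. For the characterization alone, that route, written out in full, is comparable in length to ours. It needs a further argument for super-strict minimality (Example 7), whereas we use compactness once for all the results. Theorem 5 is in substance due to Jiménez [4]. We know his result through its use in [1], and claim no priority for its proof.

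## 2. Orthant conditions in extended Euclidean spaces

Let $\bar{\mathbb R}:=[-\infty,\infty]$, $\bar{\mathbb R}^p_+:=[0,\infty]^p$ and $I:=\{1,\dots,p\}$. Weak and strict inequalities between vectors are read componentwise. A vector bounds a set exactly when it does so in each coordinate, so infima and suprema in $\bar{\mathbb R}^p$ are computed componentwise. We write $B(a,r)$ for an open ball and put

$$M(z):=\max_{i\in I}z_i,\qquad z\in\bar{\mathbb R}^p.$$

We equip $\mathbb R^p$ with the maximum norm. This loses no generality. In the definitions and theorems below, the norm of $\mathbb R^p$ enters only through balls whose radii contain an unspecified positive factor, and a change to an equivalent norm affects only that factor.

**Proposition 1.** *For $z\in\bar{\mathbb R}^p$ and $r>0$,*

$$z\notin-\bar{\mathbb R}^p_+\iff M(z)>0,\qquad\quad z\notin B(0,r)-\bar{\mathbb R}^p_+\iff M(z)\ge r.\tag{1}$$

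**Proof.** The two sets are $[-\infty,0]^p$ and $(-r,r)^p-[0,\infty]^p=[-\infty,r)^p$. $\square$

## 3. Multiobjective optimization

Throughout, $X$ is a real normed space, $f:X\to\mathbb R^p$ is any function, $\bar x\in S\subset X$, and $m$ is a positive integer. We leave aside the trivial case $X=\{0\}$. The problem is to minimize $f$ over $S$. The set $S$ is arbitrary unless we require that

$$S=\{x\in C: g(x)\in-D\}.\tag{2}$$

In that case $C\subset X$ is closed, $g$ maps $X$ into a normed space $Y$, and $D\ne Y$ is a nonempty closed convex cone in $Y$.

**Definition 2** ([3]; see [1, Definition 9]).

(a) The point $\bar x$ is a *strict local Pareto minimizer of order $m$*, written $\bar x\in\operatorname{StrL}(m,f,S)$, if for some $\alpha>0$ and some neighborhood $U$ of $\bar x$,

$$(f(x)+\mathbb R^p_+)\cap B(f(\bar x),\alpha\|x-\bar x\|^m)=\emptyset\quad\text{for all }x\in S\cap U\setminus\{\bar x\}.$$

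(b) It is a *super-strict* one, written $\bar x\in\operatorname{SStrL}(m,f,S)$, if there are $\alpha>0$, a neighborhood $U$ of $\bar x$, and open cones $A_i\subset X\setminus\{0\}$, $i\in I'\subset I$, such that the sets $\bar x+A_i$ cover $S\cap U\setminus\{\bar x\}$ and

$$f_i(x)-f_i(\bar x)>\alpha\|x-\bar x\|^m\quad\text{for all }i\in I',\ x\in S\cap U\cap(\bar x+A_i).\tag{3}$$

The condition in (a) says that $f(x)-f(\bar x)\notin B(0,\alpha\|x-\bar x\|^m)-\bar{\mathbb R}^p_+$. By (1), it is equivalent to

$$M(f(x)-f(\bar x))\ge\alpha\|x-\bar x\|^m\quad\text{for all }x\in S\cap U\setminus\{\bar x\}.\tag{4}$$

In particular, $\operatorname{SStrL}(m,f,S)\subset\operatorname{StrL}(m,f,S)$.

Put $q(t,v):=(f(\bar x+tv)-f(\bar x))/t^m$. The lower and upper derivatives of [1] are

$$\underline d^m f(\bar x;y):=\sup_{\delta>0}\ \inf_{\substack{0<t<\delta\\ v\in B(y,\delta)}}q(t,v),\qquad \overline d^m f(\bar x;y):=\inf_{\delta>0}\ \sup_{\substack{0<t<\delta\\ v\in B(y,\delta)}}q(t,v).$$

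Their components are the corresponding derivatives of the $f_i$. If $q(t,v)$ has a finite limit as $(t,v)\to(0^+,y)$, both derivatives equal this limit, which is denoted by $d^mf(\bar x;y)$. The value $v=y$ is allowed in all these limits. We omit the superscript when the order is one, and use the same notation for $g$.

The *contingent cone* $K(S,\bar x)$ consists of those $y$ for which there are $(t_n,y_n)\to(0^+,y)$ with $\bar x+t_ny_n\in S$ for all $n$. We set

$$K_f(S,\bar x):=\{y\in K(S,\bar x):\underline d f(\bar x;y)\le0\}.$$

Finally, let $f^S$ equal $f$ on $S$ and $(\infty,\dots,\infty)$ elsewhere. If $y\notin K(S,\bar x)$, then $\bar x+tv\notin S$ for all $(t,v)$ near $(0^+,y)$. Hence

$$\underline d^mf^S(\bar x;y)\ge\underline d^mf(\bar x;y)\ \text{ for all }y,\qquad \underline d^mf^S(\bar x;y)=(\infty,\dots,\infty)\ \text{ for }y\notin K(S,\bar x).\tag{5}$$

## 4. Necessary optimality conditions

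We begin with an arbitrary feasible set.

**Proposition 3.** *If (4) holds for some $\alpha>0$ and some neighborhood $U$ of $\bar x$, then*

$$M\big(\overline d^mf(\bar x;y)\big)\ge\alpha\|y\|^m\quad\text{for all }y\in K(S,\bar x)\setminus\{0\}.$$

**Proof.** Take $(t_n,y_n)\to(0^+,y)$ with $\bar x+t_ny_n\in S$. For large $n$ these points lie in $U\setminus\{\bar x\}$, so (4) gives $M(q(t_n,y_n))\ge\alpha\|y_n\|^m$. Some index $i$ attains this maximum for infinitely many $n$. Therefore

$$\overline d^mf_i(\bar x;y)\ge\limsup_{n\to\infty}q_i(t_n,y_n)\ge\alpha\|y\|^m.\qquad\square$$

**Theorem 4** (cf. [1, Theorem 11]). *Let $S$ be given by (2), and let $\bar x\in\operatorname{StrL}(m,f,S)$. There is $\beta>0$ such that*

$$\overline d^mf(\bar x;y)\notin B(0,\beta\|y\|^m)-\bar{\mathbb R}^p_+$$

*for every $y\in K(C,\bar x)$ for which one of the following holds:*

(a) *$dg(\bar x;y)$ exists and belongs to $-\operatorname{int}D$;*

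(b) *$Y=\mathbb R^k$, $D=\mathbb R^k_+$ and $\overline dg(\bar x;y)<0$.*

**Proof.** By Propositions 1 and 3, we may take $\beta=\alpha$ once we know that $y\in K(S,\bar x)\setminus\{0\}$. In both cases there is $\delta>0$ such that

$$\frac{g(\bar x+tv)-g(\bar x)}{t}\in-\operatorname{int}D\quad\text{for }0<t<\delta,\ v\in B(y,\delta).$$

Since the cone $D$ differs from $Y$, we have $0\notin\operatorname{int}D$. This excludes $v=0$, so $y\ne0$. For the same pairs $(t,v)$ we have $g(\bar x+tv)\in g(\bar x)-D\subset-D$. Thus any sequence $\bar x+t_ny_n\in C$ with $(t_n,y_n)\to(0^+,y)$ eventually lies in $S$, and $y\in K(S,\bar x)$. $\square$

## 5. Sufficient optimality conditions

The next theorem contains both parts of [1, Theorem 14]. Part (a) there is the case $m>1$. Part (b) is the case $m=1$, with the hypothesis imposed on the larger set $K(S,\bar x)\setminus\{0\}$.

**Theorem 5.** *Let $\dim X<\infty$. If*

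$$\underline d^mf^S(\bar x;y)\notin-\bar{\mathbb R}^p_+\quad\text{for all }y\in K_f(S,\bar x)\setminus\{0\},$$

*then $\bar x\in\operatorname{SStrL}(m,f,S)$.*

**Proof.** First, $\underline d^mf^S(\bar x;y)$ has a positive component for every $y\ne0$. This is the hypothesis if $y\in K_f(S,\bar x)$, and follows from (5) if $y\notin K(S,\bar x)$. In the remaining case, $\underline df_i(\bar x;y)>c>0$ for some $i$ and $c$. Then $f_i(\bar x+tv)-f_i(\bar x)\ge ct\ge ct^m$ for $(t,v)$ near $(0^+,y)$, so $\underline d^mf^S_i(\bar x;y)\ge c$.

Consequently, for each unit vector $y$ there are an index $i(y)$ and a number $\delta_y>0$ such that

$$q_{i(y)}(t,v)>\delta_y\quad\text{whenever }0<t<\delta_y,\ v\in B(y,\delta_y),\ \bar x+tv\in S.\tag{6}$$

The unit sphere is compact, so it is covered by the balls $B(y,\delta_y)$ with $y$ in some finite set $F$. Put $\alpha:=\min_{y\in F}\delta_y$, $U:=B(\bar x,\alpha)$, $I':=\{i(y):y\in F\}$ and

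$$A_i:=\bigcup_{y\in F,\ i(y)=i}\big\{u\ne0: u/\|u\|\in B(y,\delta_y)\big\},\qquad i\in I'.$$

These are open cones that cover $X\setminus\{0\}$. For $x\in S\cap U\cap(\bar x+A_i)$, inequality (6) with $t=\|x-\bar x\|$ and $v=(x-\bar x)/t$ gives (3). $\square$

For feasible sets of the form (2), let $D_{g(\bar x)}:=\operatorname{cl}\operatorname{cone}(D+g(\bar x))$.

**Theorem 6** (cf. [1, Theorem 15]). *Let $\dim X<\infty$, let $S$ be given by (2), and let $dg(\bar x;y)$ exist for every $y\in X$. If*

$$\underline d^mf(\bar x;y)\notin-\bar{\mathbb R}^p_+\quad\text{for all }y\in K(C,\bar x)\setminus\{0\}\text{ with }dg(\bar x;y)\in-D_{g(\bar x)},$$

*then $\bar x\in\operatorname{SStrL}(m,f,S)$, and hence $\bar x\in\operatorname{StrL}(m,f,S)$.*

**Proof.** Let $y\in K(S,\bar x)\setminus\{0\}$, and take $(t_n,y_n)\to(0^+,y)$ with $\bar x+t_ny_n\in S$. Then $y\in K(C,\bar x)$. The quotients $(g(\bar x+t_ny_n)-g(\bar x))/t_n$ lie in the closed cone $-D_{g(\bar x)}$, and so does their limit $dg(\bar x;y)$. By hypothesis, $\underline d^mf(\bar x;y)$ has a positive component. By (5), so does $\underline d^mf^S(\bar x;y)$, and Theorem 5 applies. $\square$

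The following example shows why the proof of Theorem 5 keeps track of the index $i(y)$. The scalar function $M(f(\cdot)-f(\bar x))$ does not determine whether $\bar x$ is super-strict.

**Example 7.** Let $X=\mathbb R$, $S=[0,\infty)$, $\bar x=0$ and $m=1$. Put $h(x):=(x,-x)$, and let $f$ equal $h$ at rational points and $-h$ at irrational points. Then $M(f(x))=M(h(x))=|x|$, so by (4) the origin is a strict minimizer for both functions. For $h$ it is super-strict, with $I'=\{1\}$, $A_1=(0,\infty)$ and $\alpha=1/2$. For $f$ it is not: some cone $A_i$ would have to contain $(0,\infty)$, yet each $f_i$ is negative at arbitrarily small positive points.

## 6. Characterizations of strict local Pareto minima

We conclude with [1, Theorem 17], to which the argument adds condition (d). The derivative is needed only in nonzero contingent directions.

**Theorem 8.** *Let $\dim X<\infty$, and let $d^mf(\bar x;y)$ exist for every $y\in K(S,\bar x)\setminus\{0\}$. The following are equivalent:*

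(a) *$\bar x\in\operatorname{StrL}(m,f,S)$;*

(b) *for some $\beta>0$, we have $d^mf(\bar x;y)\notin B(0,\beta\|y\|^m)-\bar{\mathbb R}^p_+$ for all $y\in K(S,\bar x)\setminus\{0\}$;*

(c) *$d^mf(\bar x;y)\notin-\bar{\mathbb R}^p_+$ for all $y\in K(S,\bar x)\setminus\{0\}$;*

(d) *$\bar x\in\operatorname{SStrL}(m,f,S)$.*

**Proof.** On $K(S,\bar x)\setminus\{0\}$, the lower and upper derivatives both equal $d^mf(\bar x;\cdot)$. Thus (a) implies (b) by Propositions 1 and 3, and (b) implies (c) by (1). Condition (c) implies (d) by (5) and Theorem 5. Finally, (d) implies (a), as noted after (4). $\square$
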